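# On the Cost of Outliers for Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed noise, an empirical risk minimization (ERM) regression tree spends splits on isolating extreme responses. We determine what this does to its risk. For noise with tail index $m>1$ and penalty $\lambda$ per leaf, we prove an oracle inequality with the additional term $(nλ)^{-\kappa}$ and show that this term is sharp up to logarithms. The exponent is $\kappa=\min\{m,\frac32(m-1)\}$ in every fixed dimension $d\ge2$, and $\kappa=\min\{m,2(m-1)\}$ for $d=1$. This gives the exact rate of penalized ERM trees over piecewise sparse anisotropic Hölder classes. It improves the known bound polynomially for every $m>2$ and also covers infinite variance. We then show that the splits made for outliers can be reused to fit the signal. Under Student noise with $m$ degrees of freedom and $d\geq 2$, a suitable penalty makes the unmodified ERM tree attain the Gaussian minimax rate, up to logarithms, if and only if $m\ge3$. The proofs rest on a geometric estimate of how often a tree can isolate an outlier with fewer than two splits.

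## 1 Introduction

Regression trees can now be fitted by global optimization (Bertsimas and Dunn, 2017), and the resulting estimators are well understood under light-tailed noise. Xu, Ghosh and Tan (2026) prove oracle inequalities for them under random design. They deduce near-minimax rates over classes whose sparsity and anisotropy vary across the domain.

Much less is known for heavy tails. If the best $L$-leaf approximation has squared error of order $L^{-r}$, the Gaussian rate is $n^{-r/(r+1)}$. With $m>2$ moments, Section 8 of Xu, Ghosh and Tan multiplies this exponent by $1-2/m$. Their argument raises the penalty until even the largest error in the sample cannot affect the tree. It gives no lower bound and does not apply when $m\le2$. They attribute the loss to averaging within leaves, and expect that robust leaf estimates will be needed to remove it.

We ask what happens at smaller penalties, where outliers do shape the partition. *What does the optimal tree pay for its outliers, and does it get anything in return?*

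Two splits put an outlier in a leaf of its own. Doing so for every large outlier fragments the sample, which is one cost. There is also a second cost. The optimizer occasionally saves a split by letting two outliers share one, and in exchange it accepts a large error on many ordinary points. In two or more dimensions it can arrange the order of its splits to create such opportunities. This cost dominates exactly when $m<3$.

In return, the tree is free to choose the directions and the order of these splits. If outliers occur throughout the domain, that freedom suffices to approximate the regression function at the optimal rate.

## 2 Fundamentals

### 2.1 Problem formulation

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has law $P$ and $Y=f^*(X)+\xi$. A *tree* is a function that is constant on the leaves of a recursive axis-aligned partition. We call its internal nodes *cuts*, and write $N(f)$ for their number. The penalized ERM tree $\hat f_\lambda$ is any minimizer of
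$$
\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\,(N(f)+1)
$$
over trees with thresholds at sample coordinates and $\|f\|_\infty\le M$. This is the estimator of Xu, Ghosh and Tan. By rescaling we take $M=1$. The excess risk is $\mathcal E(f)=\|f-f^*\|^2$, with the norm of $L^2(P)$. Its infimum over trees with at most $L$ leaves is $E_L$.

**Assumption 2.1 (Design and signal).** $P$ has a density bounded above and away from zero. Moreover $\sup|f^*|\le1/2$, and some tree $g_0$ with $L_0$ leaves satisfies $\sup|f^*-g_0|\le1/40$.

The last condition holds whenever $f^*$ is uniformly continuous on each cell of a finite partition into boxes.

**Assumption 2.2 (Tail bound).** For some $m>1$ and $K>0$, we have $\mathbb E[\xi\mid X]=0$ and $\mathbb P(|\xi|>u\mid X)\le(K/u)^m$ for all $u>0$.

A bounded conditional $m$-th moment implies this tail bound. The noise may be asymmetric and heteroskedastic.

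**Assumption 2.3 (Power-law noise).** In addition to Assumption 2.2, $\xi$ is symmetric and independent of $X$, and $\mathbb P(|\xi|>u)\ge c_0u^{-m}$ for $u\ge1$.

Student's distribution with $m$ degrees of freedom is an example.

### 2.2 Notation

Set
$$
t=n\lambda,\qquad \Lambda=\log n,\qquad \nu=\min\{d,2\},\qquad \kappa=\min\{m,\ (1+1/\nu)(m-1)\}.
$$
Note that $m-1<\kappa\le2m-2$. Constants $c,C$ may depend on $d$, on the constants in the assumptions, and on the class in Definition 4.1. We write $a\lessapprox b$ if $a\le\Lambda^Cb$, and $a\approx b$ if this holds in both directions. Throughout, $n$ is sufficiently large and $\lambda$ is deterministic, with
$$
\Lambda^{C_0}\le t\le n
$$
for a sufficiently large constant $C_0$.

A box $A$ has volume $|A|$ and side lengths $\ell_j(A)$. For a set $A$ we put $\|h\|_A^2=\int_Ah^2\,dP$. We identify an index $i$ with the point $X_i$. Almost surely, any two sample points differ in every coordinate.

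## 3 Oracle inequalities

**Theorem 3.1 (Oracle inequality under heavy tails).** Under Assumptions 2.1 and 2.2,
$$
\mathbb E\,\mathcal E(\hat f_\lambda)\le\min_{1\le L\le n}\{8E_L+4\lambda L\}+\Lambda^C\big(t^{-\kappa}+\lambda\big).
$$

**Theorem 3.2 (Sharpness).** Let $P$ be uniform, let $f^*=0$, and grant Assumption 2.3. If $t^{1+\kappa}\le n/\Lambda^{C_0}$, then
$$
\mathbb E\,\mathcal E(\hat f_\lambda)\approx t^{-\kappa}.
$$

**Remark 3.3 (Understanding $\kappa$).** The following heuristic guides the proofs. About $nt^{-m}$ errors are large enough to justify two cuts each. The resulting leaves contribute variance $t^{-m}$. For $d\ge2$, one cut can be saved per $t^{(m-1)/2}$ of these outliers. Each saving is worth a constant error on about $t$ observations. The savings therefore contribute $t^{-m}\cdot t^{-(m-1)/2}\cdot t=t^{-3(m-1)/2}$.

**Remark 3.4 (Comparison with related work).** The heavy-tailed rate of Xu, Ghosh and Tan uses $t$ of order $n^{2/m}$, up to logarithms. Theorem 3.1 allows $t$ to be polylogarithmic. On the other hand, their oracle inequality holds for every design and depends only logarithmically on $d$. Ours treats $d$ as fixed.

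## 4 Exact rates over piecewise Hölder classes

**Definition 4.1.** Fix a tree-based partition $G_1,\dots,G_B$, nonempty sets $S_b\subseteq\{1,\dots,d\}$, exponents $\alpha_{bj}\in(0,1]$ and $H>0$. Let $\mathcal H$ consist of the functions with $\sup|f|\le1/2$ and
$$
|f(x)-f(x')|\le H\sum_{j\in S_b}|x_j-x_j'|^{\alpha_{bj}}\qquad(x,x'\in G_b).
$$
Put $r=\min_b 2\big(\sum_{j\in S_b}1/\alpha_{bj}\big)^{-1}\in(0,2]$.

This is the Hölder case of the piecewise spaces of Xu, Ghosh and Tan, with $r$ in the role of their $2\bar\alpha/s$. Its Gaussian minimax rate is $n^{-r/(r+1)}$. Regular grids on the pieces show that $E_L\le CL^{-r}$ and that the signal conditions of Assumption 2.1 hold uniformly over $\mathcal H$.

**Theorem 4.2 (Risk at every penalty).** Let $P$ be uniform.

(i) Taking the supremum over $f^*\in\mathcal H$ and over all noise laws satisfying Assumption 2.2,
$$
\sup\mathbb E\,\mathcal E(\hat f_\lambda)\approx\lambda^{r/(r+1)}+t^{-\kappa}.
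$$

(ii) For each noise law satisfying Assumption 2.3,
$$
\sup_{f^*\in\mathcal H}\mathbb E\,\mathcal E(\hat f_\lambda)\approx\min\big\{\lambda^{r/(r+1)},\ (nt^{-m})^{-r}\big\}+t^{-\kappa}.
$$

The upper bounds hold for every design allowed by Assumption 2.1.

**Corollary 4.3 (Exact exponents).** With the best $\lambda$, the risks in Theorem 4.2(i) and (ii) are $\approx n^{-e_1}$ and $\approx n^{-e_2}$, where
$$
\frac1{e_1}=\frac1r+1+\frac1\kappa,\qquad \frac1{e_2}=\frac1r+\frac m\kappa .
$$
In particular, $e_2=r/(r+1)$ if and only if $m\ge3$ when $d\ge2$, and if and only if $m\ge2$ when $d=1$.

*Proof.* Balance $t^{-\kappa}$ against $(t/n)^{r/(r+1)}$ for $e_1$, and against $(t^m/n)^r$ for $e_2$. Since $\kappa>m-1$, we have $e_2>e_1$, so the second choice is the better one in (ii). ∎

**Example 4.4.** For Lipschitz functions of two variables, $r=1$ and the Gaussian exponent is $1/2$.

| $m$ | Xu, Ghosh and Tan | $e_1$ (worst noise) | $e_2$ (Student noise) |
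|---|---|---|---|
| 2 | no rate | 3/8 | 3/7 |
| 3 | 1/6 | 3/7 | 1/2 |
| 4 | 1/4 | 4/9 | 1/2 |

**Remark 4.5 (Source of the suboptimality).** Part (i) confirms that no single penalty is minimax over the whole noise class. Part (ii) shows that heavy tails alone do not force a loss. For $2<m<3$ and $d\geq 2$ there is a loss, but it is caused by the choice of partition. Indeed, leaf averages on a fixed grid attain $n^{-r/(r+1)}$ whenever the variance is finite.

## 5 Ownership of cuts and derivation of the oracle inequality

The outliers contribute much more to the ERM objective than to the excess risk. We therefore need their contribution with its exact leading constant. The argument has four steps.

1. **Centering.** We subtract the profit from isolating each outlier with two cuts.
2. **Ownership.** Each cut is assigned to the nearest outlier in its cell. An outlier that owns two cuts has paid for itself.
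3. **Geometry.** If an outlier owns fewer cuts and lies in a small leaf, it nearly coincides with a point assembled from the coordinates of two others.
4. **Counting.** A part of the tree with $J$ outliers offers only about $J^2$ such points, so coincidences are rare.

### 5.1 Centering

Call a tree *admissible* if its values lie in $[-1,1]$, its thresholds are sample coordinates, and every leaf contains a sample point. Any tree with values in $[-1,1]$ can be made admissible by deleting and shifting cuts, without changing it on the sample. Hence $\hat f_\lambda$ is admissible, and among all trees with values in $[-1,1]$ it minimizes
$$
\Phi(f)=\sum_i(h_i^2-2\xi_ih_i)+tN(f),\qquad h=f-f^*,\quad h_i=h(X_i).
$$

Let $\tau_0=t/\Lambda^2$ and $\pi=(K/\tau_0)^m$. The *outliers* are the elements of $O=\{i:|\xi_i|>\tau_0\}$. For $i\in O$, the largest possible value of $2\xi_ih_i-h_i^2$ is
$$
W_i=2|\xi_i|D_i-D_i^2,\qquad D_i=1-\operatorname{sgn}(\xi_i)f^*(X_i)\in[\tfrac12,\tfrac32].
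$$
It is attained when $f(X_i)=\operatorname{sgn}\xi_i$. Define
$$
O^*=\{i\in O:W_i>2t\},\qquad U=\sum_{i\in O^*}(W_i-2t).
$$
Then $\{|\xi_i|>3t\}\subseteq O^*\subseteq\{|\xi_i|>2t/3\}$.

To *isolate* a point $i$ means to enclose it between two parallel cuts, in a slab containing no other sample point, and to give the slab the value $\operatorname{sgn}\xi_i$. If a tree $g$ has $2|O^*|+N_0$ cuts and equals $\operatorname{sgn}\xi_i$ on $O^*$, then
$$
\Phi(g)+U=tN_0+\sum_{i\notin O^*}\big[(g-f^*)^2(X_i)-2\xi_i(g-f^*)(X_i)\big].\tag{1}
$$
For $|N_0|\le n$, this is at most $Cn^2$ in absolute value. The next result says that no tree does much better than isolation.

**Proposition 5.1.** Grant Assumptions 2.1 and 2.2, and fix $\gamma\in[1/4,n]$. With probability at least $1-n^{-3}$, every admissible $f$ satisfies
$$
\Phi(f)+U\ge\sum_{i\notin O}h_i^2-\gamma n\|h\|^2+\frac t{12}\big(N(f)-2|O|\big)_+-\Lambda^C\big(\gamma^{-1/2}nt^{-\kappa}+t\big).
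$$
The constant $C$ does not depend on $\gamma$.

We use $\gamma=1/4$ for the upper bounds and a large $\gamma$ for Theorem 3.2.

### 5.2 Two lemmas

Let $x$ be a sample point in a leaf $A$. A *witness* for $x$ at an ancestor cut of $A$ is a sample point $y\ne x$ in the cell of that cut which is at least as close to the cutting hyperplane as $x$ is. We say that a point $z$ *fits* a box $Q\ni x$ if $|x_j-z_j|\le2\ell_j(Q)$ for all $j$.

**Lemma 5.2 (Witnesses).**

(a) A witness at the parent cut of $A$ fits $A$.

(b) Suppose that $x$ has witnesses at all ancestor cuts but at most one. Then some $z$ fits $A$ whose coordinates come from $\{0,1\}$ and from at most two of these witnesses. They belong to the parent cut, the grandparent cut, or a cut forming a face of $A$.

(c) If $z$ fits $A$ and $G\ni x$ is a box, then replacing some coordinates of $z$ by endpoints of sides of $G$ gives a point that fits $A\cap G$.

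*Proof.* Let $y$ be a witness at a cut $\{x_k=\theta\}$, and let $D$ be the child containing $x$. For $j\ne k$, both $x_j$ and $y_j$ lie in the $j$-th side of $D$. Also $|x_k-y_k|\le2|x_k-\theta|\le2\ell_k(D)$. So $y$ fits $D$, which proves (a).

For (b), we may assume that the exception is the parent cut, in direction $k$. For $j\ne k$, take $z_j$ from the witness at the grandparent cut, or take $z_j=0$ if there is no grandparent. Take $z_k$ from the witness at the cut forming the other face of $A$ in direction $k$. If that face lies on the boundary of the cube, take its coordinate, $0$ or $1$. The same estimates apply.

For (c), the $j$-th side of $A\cap G$ either equals that of $A$, or extends from $x_j$ to an endpoint of the $j$-th side of $G$. ∎

Let $\Gamma$ consist of $0$, $1$ and the thresholds of $g_0$. Put $\chi=t^{m-\kappa}\ge1$. Assumption 2.2 gives
$$
\sigma^2:=\sup_x\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le\tau_0\}\mid X=x\big]\le C\Lambda\chi .
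$$

**Lemma 5.3 (Concentration on one leaf).** With probability at least $1-n^{-4}$, the following hold for every box $A$ with endpoints at sample coordinates or in $\Gamma$, every $h=a-f^*$ with $a\in[-1,1]$, and every $\zeta\ge0$:
$$
\sum_{i\in A}h_i^2\ge\frac n2\|h\|_A^2-C\Lambda,\qquad |O\cap A|\le2n\pi P(A)+C\Lambda,\tag{2}
$$
$$
\sum_{i\in O\cap A}|h_i|\mathbf 1\{|h_i|\le\zeta\}\le2n\pi\int_A|h|\,dP+C\Lambda(\zeta+1/n),\tag{3}
$$
$$
\Big|\sum_{i\in A\setminus O}\xi_ih_i\Big|\le Cn\tau_0^{1-m}\int_A|h|\,dP+C\Lambda\big(\sigma\sqrt n\|h\|_A+Z_A+1/n\big).\tag{4}
$$
Here $Z_A=\max_{i\in A\setminus O}|\xi_ih_i|$, and empty maxima are zero.

The proof is in Appendix A.1.

### 5.3 Proof of Proposition 5.1

For $i\in O$ put $w_i=2\xi_ih_i-h_i^2-(W_i-2t)_+$. Then
$$
\Phi(f)+U=\sum_{i\notin O}h_i^2+tN(f)-\sum_{i\in O}w_i-2\sum_{i\notin O}\xi_ih_i.\tag{5}
$$
We claim that
$$
w_i\le\min\{2t,\ 5t|h_i|\}.
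$$
The first bound follows from the definition of $W_i$. For the second, put $\theta=\operatorname{sgn}(\xi_i)h_i/D_i\le1$, so that $2\xi_ih_i-h_i^2=\theta W_i+\theta(1-\theta)D_i^2$. Then $w_i\le\theta_+(2t+9/4)\le5t|h_i|$.

*Step 1: Ownership.* Each cut whose cell contains an outlier is *owned* by an outlier in that cell nearest to the hyperplane. Thus, at any ancestor cut that an outlier does not own, the owner is a witness for it.

Call an outlier *caught* if $|h_i|>1/10$. Call a cut *tight* if its owner is caught and owns at most two cuts. All other cuts are *slack*. Their number satisfies $N_{\rm sl}\ge(N(f)-2|O|)_+$.

Call an outlier *paid* if it is caught and owns at least two cuts, or if it is not caught and owns at least one. An outlier that is not caught has $w_i\le t/2$. Distributing each $w_i$ over the cuts that $i$ owns gives
$$
\sum_{i\text{ paid}}w_i\le tN(f)-\tfrac t3N_{\rm sl}.\tag{6}
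$$

*Step 2: Reduction to two points per leaf.* Let $\zeta_A$ be the largest value of $|h_i|$ over the unpaid outliers in a leaf $A$. Bound their total $w_i$ by $5t$ times (3), with $\zeta=\zeta_A$. Bound the last sum in (5) by (4). The resulting integrals of $|h|$ total at most $\Lambda^Cnt^{1-m}\|h\|$. Young's inequality now gives
$$
\sum_{i\text{ unpaid}}w_i+2\sum_{i\notin O}\xi_ih_i\le\frac\gamma4n\|h\|^2+\Lambda^C\Big(\frac{nt^{-\kappa}+\chi N(f)}\gamma+t\Big)+C\Lambda\sum_A(t\zeta_A+Z_A).\tag{7}
$$
We always have $C\Lambda Z_A\le 2C\Lambda\tau_0\le t/12$. So the terms $Z_A$ from leaves with a slack parent contribute at most $tN_{\rm sl}/6$. Terms $Z_A$ attained at a point with $|\xi_i|\le1/n$ contribute at most $C\Lambda$. If $f$ has no cuts, the whole last term is at most $C\Lambda t$.

*Step 3: Charges.* We record each remaining nonzero term as a *charge*. A charge has a level $\tau$, a location $x$ and the amount $\tau|h(x)|$.

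- For a term $t\zeta_A$, the level is $t$ and the location $x$ is the maximizing unpaid outlier. The charge is of the *first kind* if $x$ owns no cut, and of the *second kind* otherwise.
- For a term $Z_A$, let $p$ be the maximizer, and let $q$ own the tight parent cut of $A$. The level is the $\tau\in\{\tau_02^{-j}:j\geq 0\}$ with $\tau/2<|\xi_p|\le\tau$. If $q$ is at least as close to that cut as $p$, the charge is of the first kind and $x=p$. Otherwise it is of the second kind and $x=q$.

Each term is at most 15 times its amount, since $|h|\le3/2$ and $q$ is caught.

For a charge of the first kind, the owner of the parent cut is a witness for $x$, so Lemma 5.2(a) applies. For a charge of the second kind, $x$ is caught and Lemma 5.2(b) applies. Indeed, either $x$ owns exactly one cut, or it owns at most two and $p$ is a witness at one of them.

**Lemma 5.4 (Total charge).** With probability at least $1-2n^{-4}$, for every admissible $f$ the amounts of the charges sum to at most
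$$
C\Lambda^{-2}\gamma n\|h\|^2+\Lambda^C\big(\gamma^{-1/2}\chi\,(N(f)+n\pi)+t\big).
$$

The proof is in Appendix A.2.

*Step 4: Conclusion.* Combine (5)–(7) with Lemma 5.4, and use $\chi n\pi\lessapprox nt^{-\kappa}$. This gives
$$
\Phi(f)+U\ge\sum_{i\notin O}h_i^2-\gamma n\|h\|^2+\frac t6N_{\rm sl}-\Lambda^C\big(\gamma^{-1/2}(nt^{-\kappa}+\chi N(f))+t\big).
$$
Now $N(f)\le N_{\rm sl}+4n\pi+C\Lambda$ by (2). Since $m-\kappa<1$ and $C_0$ is large, $\Lambda^C\gamma^{-1/2}\chi\le t/12$. The proposition follows. ∎

### 5.4 Proof of Theorem 3.1

Take $\gamma=1/4$. Summing (2) over the leaves gives
$$
\sum_{i\notin O}h_i^2\ge\frac n2\|h\|^2-C\Lambda(N(f)+1)-3|O|.
$$
Let $g$ be any tree as in (1), possibly random, with $|N_0|\le n$. Since $\Phi(\hat f_\lambda)\le\Phi(g)$, Proposition 5.1 yields
$$
\frac n4\,\mathbb E\,\mathcal E(\hat f_\lambda)+\frac t{24}\,\mathbb E\big(N(\hat f_\lambda)-2|O|\big)_+\le\mathbb E[\Phi(g)+U]+\Lambda^C(nt^{-\kappa}+t).\tag{8}
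$$
The exceptional event is negligible because all the random quantities in (8) are $O(n^2)$.

Take a deterministic tree $g_L$ with at most $L$ leaves and values in $[-1,1]$. Obtain $g$ from it by isolating every point of $O^*$. The tail bound and the zero mean give
$$
\big|\mathbb E[\xi_i\mathbf 1\{i\notin O^*\}\mid X_i]\big|\le Ct^{1-m}.\tag{9}
$$
Hence, by (1),
$$
\mathbb E[\Phi(g)+U]\le tL+2n\,\mathcal E(g_L)+Cnt^{2-2m}.\tag{10}
$$
Insert this in (8) and take the infimum over $g_L$. ∎

## 6 Conclusion

The cost of heavy tails for an ERM tree is determined by how cheaply a recursive partition can isolate random points. This gives a threshold at three moments in every dimension $d\ge2$. Above it, power-law noise does not prevent the tree from attaining the Gaussian rate over piecewise Hölder classes.

We have not optimized the logarithmic factors, and the dimension is fixed. The lower bounds concern deterministic penalties in the range of Section 2.2. Data-driven penalties and the estimator with a hard leaf budget are not covered.

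## Appendix A Proofs for Section 5

We repeatedly use the following form of Chernoff's bound. A sum of independent variables in $[0,b]$ is at most twice its mean plus $Cb\Lambda$, except with probability $n^{-C'}$. Here $C'$ can be made arbitrarily large by increasing $C$.

### A.1 Proof of Lemma 5.3

It suffices to take $a$ in a grid of mesh $n^{-4}$ and $\zeta$ dyadic in $[1/n,n^3]$, because rounding is absorbed by the additive terms. A box is specified by at most $2d$ sample indices and a bounded amount of further information. So there are $n^{O(1)}$ cases.

Fix one case and condition on the observations that specify the box. They change the sums in (2) by $O(1)$, and the truncated sums below and in (3) by at most $2d\zeta$. Chernoff's bounds for the other observations give (2) and (3).

For (4), let $V_i=\xi_ih_i\mathbf 1\{i\in A\setminus O\}$ and $v=\sigma\sqrt n\|h\|_A$. Then
$$
n\mathbb EV_i^2\le v^2,\qquad |\mathbb EV_i|\le C\tau_0^{1-m}\int_A|h|\,dP.
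$$
Replacing $V_i$ by $V_i\mathbf 1\{|V_i|\le\zeta\}$ changes the mean of the sum by at most $v^2/\zeta$. By Bernstein's inequality, the truncated sum is within $C\Lambda(v+\zeta)$ of its mean. After the union bound, choose the smallest dyadic $\zeta\ge\max\{v,Z_A,1/n\}$. For this $\zeta$, truncation changes no term. ∎

### A.2 Proof of Lemma 5.4

There are $O(\Lambda)$ levels, so we fix one level $\tau$. For $\tau=t$, put $O_\tau=O$ and $\pi_\tau=\pi$. For the other levels put
$$
O_\tau=\{i:|\xi_i|>\tau/2\},\qquad \pi_\tau=\min\{1,(2K/\tau)^m\}.
$$
In all cases $O\subseteq O_\tau$, $\pi\le\pi_\tau$ and $\tau\pi_\tau\le C$. Since $C_0$ is large, $t\pi\le\Lambda^{-4}$. We work on the event of Lemma 5.3 and assume that $|O_\tau|\le2n\pi_\tau+C\Lambda$.

Let $J=\lceil(\gamma/(\tau\pi_\tau))^{1/\nu}\rceil$. Then
$$
J^\nu\tau\pi_\tau/\gamma\le C,\qquad \tau/J\lessapprox\gamma^{-1/2}\chi.\tag{11}
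$$

*Step 1: Dividing the tree.* Give each cut weight 1, and each leaf $A$ weight
$$
|O\cap A|+(\pi/\pi_\tau)|O_\tau\cap A|.
$$
The total weight is $T\le C(N(f)+n\pi+\Lambda)$.

Working upwards, delete a node whenever the part of its subtree still connected to it has weight above $J$. This deletes at most $T/J$ nodes. Next delete all lowest common ancestors of deleted nodes, which at most doubles their number. There remain $O(1+T/J)$ connected components, each of weight at most $J$.

At most one deleted node hangs directly below a component, since two would have their lowest common ancestor inside it. The union $R$ of the leaves of a component is therefore its top cell with at most one box, the *hole*, removed. Moreover,
$$
|O\cap R|\le J,\qquad |O_\tau\cap R|\le J\pi_\tau/\pi.\tag{12}
$$

Let $g_R$ minimize $\|g-f^*\|_R$ over trees with at most $J$ cuts and values in $[-1,1]$. Choose it measurably as a function of $R$, and put $u_R=g_R-f^*$. On $R$, the function $f$ agrees with such a tree. Hence
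$$
\|u_R\|_R\le\|h\|_R,\qquad\|f-g_R\|_R\le2\|h\|_R.\tag{13}
$$

The *anchors* of a component are the following $O(d)$ sample points:

- the points that specify its top cell and its hole;
- the outliers of the hole with the largest or smallest value of some coordinate;
- the owners of the parent cut of the top cell and of the cuts forming its faces.

The owner of a cut in the component lies in $R$ or is an anchor. Indeed, if it lies in the hole, it is the hole's nearest outlier to a hyperplane that does not cross the hole.

*Step 2: Few coincidences.* Define
$$
\psi(x,z)=\min\Big\{1,\ \frac{\tau}{\gamma n\prod_j|x_j-z_j|}\Big\}.
$$
The product of $d$ independent uniform variables has density $\log^{d-1}(1/s)/(d-1)!$. Therefore
$$
\sup_z\int\psi(x,z)\,dP(x)\le\frac{C\Lambda^d\tau}{\gamma n}.\tag{14}
$$

For a sample point $x$, we define two sets of points by specifying the sources of their coordinates.

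- A point of $V_1(x)$ takes each coordinate from a point $y$ or from a vertex of one leaf of $g_R$.
- A point of $V_2(x)$ takes each coordinate from a point $y$, from a point $y'$, or from $\Gamma$.

Here $y$ is an anchor or lies in $O\cap R$, while $y'$ is an anchor or lies in $O_\tau\cap R$. Both differ from $x$, and either may be unused. Summing over non-anchors only, put
$$
S=\sum_{x\in O_\tau}\max_{z\in V_1(x)}\psi(x,z)+\sum_{x\in O}\max_{z\in V_2(x)}\psi(x,z).
$$
Let $a_0=\Lambda^3\tau\pi_\tau/\gamma$. We claim that with probability at least $1-n^{-6}$, every choice of anchors and region satisfying (12) obeys
$$
S\le C\Lambda^d,\qquad\sum_{x\in O_\tau\cap R}|u_R(x)|\mathbf 1\{|u_R(x)|>a_0\}\le\frac{2n\pi_\tau\|u_R\|_R^2}{a_0}+C\Lambda.\tag{15}
$$

There are $n^{O(1)}$ choices of anchor indices and of the way they specify $R$. Fix one and condition on the anchor observations. This fixes $R$ and $g_R$, and the second inequality follows from Chernoff's bound.

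For the first, color the other observations red or blue by independent fair coins. Let $S'\le S$ be the analogous sum over red $x$, with only blue points and anchors allowed as $y,y'$. Each maximum in $S$ survives with probability at least $1/8$. So, given the sample, $S'\ge S/16$ with probability at least $1/16$.

Now condition on the colors and the blue observations. If (12) holds, the blue points satisfy the same bounds. The two sets of available points then have sizes at most $CJ^\nu$ and $CJ^\nu\pi_\tau/\pi$. For $d=1$ this uses the fact that a point has only one coordinate. The variable $S'$ is a sum of independent terms in $[0,2]$. By (11) and (14), its mean is at most
$$
Cn\Big(\pi_\tau J^\nu+\pi J^\nu\frac{\pi_\tau}\pi\Big)\frac{\Lambda^d\tau}{\gamma n}\le C\Lambda^d.
$$
Chernoff's bound and a union bound prove the claim.

*Step 3: Assigning charges.* Assign each charge of level $\tau$ to the component containing the leaf that generated it. Set the charge aside if this leaf or its parent was deleted, or if its location is an anchor. A point is the location of at most four charges of one level. So only $O(1+T/J)$ charges are set aside, each of amount at most $2\tau$.

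Every other charge is located in the region $R$ of its component. Each witness used for it in Lemma 5.2 is an anchor or an outlier in $R$, with one possible exception for the second kind. That exception is the point $p\in O_\tau\cap R$.

*Step 4: Charges of the first kind.* Let $Q$ be the intersection of the leaves of $f$ and $g_R$ containing $x$. On $Q$, the difference $f-g_R$ is a constant $a$ with $|a|\le2$. By Lemma 5.2(a) and (c), some $z\in V_1(x)$ fits $Q$. Thus
$$
\psi(x,z)\ge c\min\{1,\tau/(\gamma nP(Q))\}.
$$
Using either $|a|\le2$ or Young's inequality, we get
$$
\tau|h(x)|\le\Lambda^{-3}\gamma nP(Q)a^2+C\Lambda^3\tau\psi(x,z)+\tau|u_R(x)|.
$$
The component has at most $J+1$ such charges, and their boxes $Q$ are disjoint. Also $(J+1)a_0\le C\Lambda^3$ by (11). By (13) and (15), these charges total at most
$$
C\Lambda^{-3}\gamma n\|h\|_R^2+\Lambda^C\tau.
$$

*Step 5: Charges of the second kind.* Now let $Q$ be the intersection of the leaves of $f$ and $g_0$ containing $x$. Since $x$ is caught, $|h|\ge1/20$ on $Q$. By Lemma 5.2(b) and (c), some $z\in V_2(x)$ fits $Q$.

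Share the error on $Q$ equally among its outliers by setting $b(x)=\gamma n\|h\|_Q^2/|O\cap Q|$. Summed over distinct locations, these shares total at most $\gamma n\|h\|^2$. By (2),
$$
b(x)\ge c\gamma\min\{n|Q|/\Lambda,\ 1/\pi\}.
$$
Suppose that $2\tau>\Lambda^{-3}b(x)$. Since $\tau\pi\le\Lambda^{-4}$, the minimum must be its first entry, and then $\psi(x,z)\ge c\Lambda^{-4}$. In either case,
$$
\tau|h(x)|\le2\tau\le\Lambda^{-3}b(x)+C\Lambda^4\tau\psi(x,z).
$$
By (15), the last terms total at most $\Lambda^C\tau$ per component.

Altogether, the charges of level $\tau$ total at most
$$
C\Lambda^{-3}\gamma n\|h\|^2+\Lambda^C\tau(1+T/J).
$$
Apply (11) and sum over the levels. ∎

## Appendix B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound, we construct a tree $g$ as in (1) with
$$
\mathbb E[\Phi(g)+U]\le-cnt^{-\kappa}.\tag{16}
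$$
Proposition 5.1 and $\Phi(\hat f_\lambda)\le\Phi(g)$ then give
$$
\gamma n\,\mathbb E\,\mathcal E(\hat f_\lambda)\ge cnt^{-\kappa}-\Lambda^C(\gamma^{-1/2}nt^{-\kappa}+t).
$$
Take $\gamma$ to be a sufficiently large power of $\Lambda$ and use $t^{1+\kappa}\le n/\Lambda^{C_0}$. This proves the theorem.

Since $f^*=0$, we have $O^*=\{i:|\xi_i|>t+1/2\}$. Each point belongs to it with probability $\pi_*$, which is of order $t^{-m}$. Given the design, $O^*$ and the errors on $O^*$, the other errors are independent and symmetric.

*Case 1: $\kappa=m$.* Isolate the points of $O^*$ by cuts in the first coordinate. The expected number of nonempty slabs between them is at least $cn\pi_*$. Consider such a slab, with $k$ points and error sum $\Sigma$. By Khintchine's inequality,
$$
\mathbb E|\Sigma|\ge c\sqrt k\,\mathbb E\big[|\xi|\ \big|\ |\xi|\le t+\tfrac12\big]\ge c_1\sqrt k
$$
for some $c_1\in(0,1]$. Give the slab the value $c_1\operatorname{sgn}(\Sigma)/\sqrt k$. Its expected contribution to (1) is at most $-c_1^2$, which proves (16).

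In the remaining cases, $g$ is zero on every leaf that contains no point of $O^*$. Each saved cut contributes $-t$ to (1). Each point outside $O^*$ that shares a leaf with a point of $O^*$ contributes 1 in expectation.

*Case 2: $d=1$ and $m<2$.* Divide the ordered sample into blocks of $\lfloor t/2\rfloor$ points. If a block contains exactly two points of $O^*$, extend the leaf of the first up to that of the second. Isolate all other points of $O^*$. Each such block saves one cut at an expected cost of at most $t/2$. The expected number of such blocks is at least $c(n/t)(t\pi_*)^2$. This proves (16) with $\kappa=2m-2$.

*Case 3: $d\ge2$ and $m<3$.* Let $J=6\lceil(t\pi_*)^{-1/2}\rceil$. The hypothesis on $t$ makes $n\pi_*/J$ large. With probability at least $1/2$, we have $k:=|O^*|\ge n\pi_*/2$. Condition on such a value of $k$. For other values, use plain isolation, for which (1) is zero.

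Order $O^*$ by the second coordinate, and isolate every $(J+1)$-th point by cuts in that coordinate. This creates at least $cn\pi_*/J$ bands, each containing $J$ points of $O^*$. In each band, group the last $J/2$ points into consecutive triples. Call the band *good* if some triple $(p^-,p,p^+)$ and some $q$ among the first $J/2$ points have first coordinates satisfying
$$
q_1<p_1<q_1+J^{-2},\qquad p_1<\tfrac12<\min\{p_1^-,p_1^+\}.
$$

A band is good with probability at least $c$. To see this, consider the union of the intervals $(q_1,q_1+J^{-2})\cap(0,\frac12)$. Its length is at most $1/(2J)$ and has mean at least $c/J$. So it is at least $c/(2J)$ with probability bounded below. Given this union, each of the $J/6$ triples succeeds independently, with probability a quarter of its length.

In a good band, select the first successful configuration and make the following cuts.

1. Isolate $q$ by two cuts in the first coordinate.
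2. In the cell to the right of $q$, isolate $p^-$ and $p^+$ by cuts in the second coordinate.
3. In the strip between $p^-$ and $p^+$, make the single cut $x_1=p_1$, and give its left side the value $\operatorname{sgn}\xi_p$.

Isolate all remaining points of $O^*$ as usual. Each good band saves one cut.

The leaf of $p$ has width at most $J^{-2}$ and lies between $p^-$ and $p^+$ in the second coordinate. The $k+1$ gaps that $O^*$ leaves in this ordering have exchangeable sizes. They are independent of the first coordinates, which alone determine the selection of $p$. So the expected number of other points in the leaf is at most
$$
\frac{2n}{k}J^{-2}\le\frac4{\pi_*J^2}\le\frac t2 .
$$
Therefore $\mathbb E[\Phi(g)+U]\le-ctn\pi_*/J\le-cnt^{-3(m-1)/2}$, which is (16). ∎

This proof uses the lower tail bound only at a constant level and at a level of order $t$. It therefore also applies to the symmetric law with $|\xi|=4t$ with probability $ct^{-m}$ and $|\xi|=c$ otherwise. For small $c$, this law has $\mathbb E|\xi|^m\le K^m$. In particular, Theorem 4.2(i) remains true when the tail bound is replaced by this moment bound.

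### B.2 Proof of Theorem 4.2: upper bounds

Theorem 3.1 with $L=\lceil\lambda^{-1/(r+1)}\rceil$ gives the upper bound in (i). It remains to prove the bound $(nt^{-m})^{-r}+t^{-\kappa}$ in (ii), and we may assume that $t^m\le n$.

Given its location, each point lies in $O^*$ with probability at least $ct^{-m}$. Let $v=C\Lambda t^m/n$. With probability at least $1-n^{-3}$, every box of volume at least $v$ meets $O^*$. This follows from a union bound over boxes with endpoints in a grid of mesh $n^{-2}$.

On this event, begin with the $B-1$ cuts that produce $G_1,\dots,G_B$. As long as a cell $A\subseteq G_b$ has volume at least $3v$, choose $j\in S_b$ maximizing $\ell_j(A)^{\alpha_{bj}}$. The middle third of $A$ in direction $j$ contains a point of $O^*$. Isolate it by two nearby cuts in that direction, and continue on both sides. Each side retains at least a quarter of the length $\ell_j(A)$.

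For a final cell $A$, let $\omega=\max_{j\in S_b}\ell_j(A)^{\alpha_{bj}}\le1$. This maximum does not increase along a branch. Hence $\ell_j(A)\ge\ell_j(G_b)\,\omega^{1/\alpha_{bj}}/4$ for every $j\in S_b$. The other sides are unchanged. Multiplying these inequalities and using $|A|<3v$ gives $\omega^2\le Cv^r$.

Give each final cell the value of $f^*$ at its center, and then isolate the remaining points of $O^*$. The resulting tree $g$ has $N_0=B-1$ and satisfies $|g-f^*|\le Cv^{r/2}$ at all sample points outside $O^*$. On the exceptional event, use plain isolation.

The values of $g$ at these points depend only on the design and on $O^*$. By (1) and (9),
$$
\mathbb E[\Phi(g)+U]\le C(t+nv^r+nt^{2-2m}).
$$
Thus (8) gives $\mathbb E\,\mathcal E(\hat f_\lambda)\lessapprox(nt^{-m})^{-r}+t^{-\kappa}+\lambda$. The last term can be dropped, because $r\le2$ and
$$
\lambda=(t^m/n)\,t^{1-m}\le(t^m/n)^2+t^{2-2m}.\qquad∎
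$$

### B.3 Proof of Theorem 4.2: lower bounds

We first show that for every $L$, some $f^*\in\mathcal H$ has $E_L\ge cL^{-r}$. Choose $b$ attaining the minimum in the definition of $r$. For $a\in(0,1]$, let $k_j=a^{-1/\alpha_{bj}}$ and
$$
f^*(x)=ca\,\mathbf 1_{G_b}(x)\sum_{j\in S_b}\sin(k_jx_j).
$$
For small $c$, this function lies in $\mathcal H$. A box in $G_b$ of volume above $C/\prod_jk_j=Ca^{2/r}$ covers two full periods in some direction $j\in S_b$. By additivity, the variance of $f^*$ on it is at least $ca^2$. Choose $a^{2/r}=c/L$ with $c$ small. Then the smaller boxes of any $L$-leaf partition cover at most half of $G_b$, which proves the claim.

Suppose now that $\mathbb E[N(\hat f_\lambda)+1]\le L/2$ uniformly over $\mathcal H$. By Markov's inequality, the risk at the function just constructed is at least $cL^{-r}$.

For (i), take $\xi=0$. Comparison with a fixed tree gives $\lambda\,\mathbb E[N(\hat f_\lambda)+1]\le C\lambda^{r/(r+1)}$. This yields the lower bound $c\lambda^{r/(r+1)}$.

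For (ii), inequalities (8) and (10), together with $\kappa+1>m$, give
$$
\mathbb E[N(\hat f_\lambda)+1]\lessapprox nt^{-m}+\lambda^{-1/(r+1)}.
$$
This yields the minimum in (ii).

Finally, if $t^{1+\kappa}\le n/\Lambda^{C_0}$, the term $t^{-\kappa}$ in both parts comes from Appendix B.1. Otherwise $t^{-\kappa}\lessapprox\lambda$ and $n\lessapprox t^{2m-1}$, so that $\lambda\lessapprox(t^m/n)^2$. In that range $t^{-\kappa}$ is dominated, up to logarithms, by the terms already obtained. ∎

## Appendix C Related work

**ERM trees.** Oracle inequalities under Gaussian or sub-Gaussian noise are due to Donoho (1997) for dyadic trees, Chatterjee and Goswami (2021) for lattice designs, and Xu, Ghosh and Tan (2026) for random designs. Boysen et al. (2009) obtain rates in one dimension. The later analysis of CART by Xu, Cai and Tan (2026) also assumes sub-Gaussian responses. Section 8 of Xu, Ghosh and Tan is the only earlier heavy-tailed rate for multivariate ERM trees that we know.

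**Least squares under heavy tails.** Han and Wellner (2019) and Kuchibhotla and Patra (2022) bound the risk of least squares through entropy and envelope conditions. Han and Wellner also give lower bounds for specially chosen classes, and point to difficulties for step functions with many jumps. In one dimension, Fearnhead and Rigaill (2019) observed that penalized segmentation with an unbounded loss gives an extreme observation its own segment. That observation is the starting point of Section 5.1.

**Tools.** The tree in Appendix B.2 is a $k$-d tree (Bentley, 1975) built on the outliers. Randomly placed cuts are known to achieve Hölder rates, for example in Mondrian trees (Mourtada et al., 2020). The tree decomposition and the random coloring in Appendix A.2 are standard devices; see Frederickson (1985) and de la Peña and Giné (1999).
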